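# The Minimax Variance of Shape Estimation under Elliptical Directions with Unknown Location and Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the location is known, the distribution of Tyler's M-estimator does not change when the radius of the data depends on their direction. We determine what can be achieved if the location is unknown. The data are i.i.d., have elliptical directions, and satisfy smoothness and inverse-moment conditions. Values may be missing completely at random, provided that complete observations have positive probability and every observation has at least two components. In this model Tyler's joint M-estimator and its generalization by Frahm and Jaekel have infinite maximum asymptotic variance. We derive the minimax asymptotic variance among regular estimators for every nondegenerate linear function of the shape matrix, and construct a single estimator which attains all these bounds. The minimax variance is strictly larger than the variance of the Tyler-type estimator with known location, but at most by the factor $3.1387\ldots$. This constant is attained in the plane. For complete data and diagonal entries the factor exceeds 2 in every dimension.

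*Key words:* Elliptical directions, isotonic regression, minimax variance, missing data, shape matrix, Tyler's M-estimator.

## 1. Introduction

Tyler's (1987) shape matrix estimator is called 'most robust' because it minimizes the maximum asymptotic variance over the continuous elliptically symmetric distributions. It uses only the directions of the centered data. Hence, for known location, its distribution stays the same under elliptical directions (Randles, 1989) and under generalized elliptical distributions (Frahm, 2004). Frahm and Jaekel (2009) extended the estimator and this invariance to data missing completely at random (MCAR). Further M-estimators for incomplete data were studied by Frahm et al. (2020).

In practice the location has to be estimated. Under elliptical symmetry this is asymptotically free of cost (Tyler, 1987; Hallin et al., 2006). Frahm and Jaekel (2009, Section 3.3) note that asymmetric distributions cause difficulties. For elliptical directions they propose to estimate the shape jointly with a multivariate median, following Tyler (1987) and Hettmansperger and Randles (2002). It is known that, without symmetry, the location estimator can enter the limit law of a sign-based scatter estimator. The closest result is Theorem 3 of Dürre et al. (2014), which gives this law for the spatial sign covariance matrix. We know of no earlier result on how large the loss can be, or on how much of it is unavoidable.

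We answer both questions for the i.i.d. model of Section 2.2. The loss of the Tyler-type estimators is unbounded. Some loss is unavoidable for every regular estimator, but it can be kept within the factor

$$\kappa=\frac{2\pi}{2\pi-x_0\sin^2x_0}=3.1387\ldots,\tag{1}$$

where $x_0=4.4934\ldots$ is the first positive root of $\tan x=x$. No smaller constant holds in all dimensions.

Our estimator minimizes a Sobolev statistic for uniformity (Giné, 1975). Reaching efficiency through a growing number of moment conditions is an idea from the generalized method of moments (Hansen, 1982; Chamberlain, 1987). The constant (1) comes from isotonic regression (Robertson et al., 1988). The link is that a location error moves all signs the same way along the meridians of the sphere, at speeds determined by the unknown radii.

Section 2 introduces the model. Section 3 contains the lower bound, the estimator which attains it, and the analysis of Tyler's M-estimators. The loss is quantified in Section 4, and Section 5 concludes.

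## 2. Generalized Elliptical Distributions with Unknown Location

### 2.1. Identification

Let $d\ge2$, let $|\cdot|$ be the Euclidean norm, and put $\operatorname{sgn}x=x/|x|$. Consider

$$X=\mu+\mathcal R\,\Omega^{1/2}U,$$

where $U$ is uniform on the unit sphere $\mathbb S^{d-1}$ and $\mathcal R$ may depend on $U$. The *shape matrix* $\Omega$ is positive-definite with determinant 1.

If $\mathcal R$ may be negative, neither $\mu$ nor $\Omega$ is identified. Let $X=Z/Z_0$ be multivariate Cauchy, with $(Z,Z_0)$ standard normal in $\mathbb R^{d+1}$. For every $m\in\mathbb R^d$,

$$X-m=(Z-mZ_0)/Z_0,\qquad Z-mZ_0\sim\mathcal N(0,I+mm^{\mathsf T}).$$

Thus $X$ is generalized elliptical about every point $m$, with shape proportional to $I+mm^{\mathsf T}$. This reflects the projective invariance of the Cauchy family (Knight and Meyer, 1976). From now on we assume $\mathcal R>0$, i.e. $X$ has *elliptical directions*.

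**Lemma 1.** *Let $X$ have elliptical directions and a density. Let $V_k=\operatorname{sgn}\{\Sigma_k^{-1/2}(X-m_k)\}$ with shape matrices $\Sigma_k$. If $\mathbb EV_k\to0$ and $\mathbb EV_kV_k^{\mathsf T}\to I/d$, then $(m_k,\Sigma_k)\to(\mu,\Omega)$.*

*Proof.* Write $V_k=\operatorname{sgn}(B_kZ-a_k)$, where $Z=\mathcal RU$, $B_k$ is a positive multiple of $\Sigma_k^{-1/2}\Omega^{1/2}$, and $|B_k|+|a_k|=1$. Let $(B,a)$ be any limit point. Since $BZ\ne a$ a.s., $V=\operatorname{sgn}(BZ-a)$ has mean 0 and second moment $I/d$.

If $e^{\mathsf T}B=0$ for some $e\neq0$, then $e^{\mathsf T}V$ vanishes or has constant sign, which is impossible. So $B$ is invertible. If $a\ne0$, then $a^{\mathsf T}V<a^{\mathsf T}\operatorname{sgn}(BU)$ a.s., although both sides have mean zero. So $a=0$.

In an eigenbasis of $BB^{\mathsf T}$, with eigenvalues $\lambda_i$, we have $\mathbb EV_i^2=\mathbb E(\lambda_iU_i^2/\sum_j\lambda_jU_j^2)$. Exchanging two coordinates shows that a larger eigenvalue gives a strictly larger value. Hence $B$ is a multiple of an orthogonal matrix, and the assertion follows. ∎

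### 2.2. The Incomplete-Data Model

We observe $n$ independent copies of $(O,X_O)$, where the index set $O\subset\{1,\dots,d\}$ is independent of $X$. Put $\nu_o=\mathbb P(O=o)$. Only patterns with $\nu_o>0$ are considered. Throughout we assume that each has $d_o\ge2$ elements and that the complete pattern has probability $\nu_{\rm c}>0$. Complete data are the case $\nu_{\rm c}=1$.

Let $\mathcal D$ be the class of distributions with elliptical directions such that

1. $X$ has a density,
2. $\mathbb E|X_o-\mu_o|^{-3/2}<\infty$ for every pattern $o$, and
3. $w(u)=\mathbb E(1/\mathcal R\mid U=u)$ is continuously differentiable.

The exponent $3/2$ is the one used by Dürre et al. (2014). Normal and $t$-distributions belong to $\mathcal D$. The subclass with shape $\Omega$ is denoted by $\mathcal D(\Omega)$.

Functions on a sphere are extended by $\phi(x)=\phi(\operatorname{sgn}x)$ and $\phi(0)=0$. We write $\partial_\delta\phi=\delta^{\mathsf T}\nabla\phi$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the uniform distribution.

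Let $\mathcal I_o$ select the coordinates in $o$, and put $\Omega_o=\mathcal I_o\Omega\mathcal I_o^{\mathsf T}$ and $A_o=\Omega_o^{-1/2}\mathcal I_o\Omega^{1/2}$. The rows of $A_o$ are orthonormal, so

$$U_o:=\operatorname{sgn}\{\Omega_o^{-1/2}(X_o-\mu_o)\}=\operatorname{sgn}(A_oU)$$

is uniform on $\mathbb S^{d_o-1}$. Put $(\Pi_og)(v)=\mathbb E\{g(U)\mid U_o=v\}$.

We use coordinates $\vartheta=(\delta,H)$, with $H$ symmetric and traceless, for the parameter

$$(m,\Sigma)=(\mu+\Omega^{1/2}\delta,\ \Omega^{1/2}e^H\Omega^{1/2}).$$

Define the shape and location scores

$$s_H(u)=\tfrac d2\,u^{\mathsf T}Hu,\qquad b_{w,\delta}(u)=(d-1)(\delta^{\mathsf T}u)\,w(u)-\partial_\delta w(u).$$

Both have mean zero, and

$$(\Pi_os_H)(v)=\tfrac12\operatorname{tr}\{A_oHA_o^{\mathsf T}(d_ovv^{\mathsf T}-I)\}.\tag{2}$$

The function $-b_{w,\delta}$ is the spherical divergence of $w(u)\{\delta-(\delta^{\mathsf T}u)u\}$. Therefore

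$$\langle\phi,b_{w,\delta}\rangle=\langle w,\partial_\delta\phi\rangle\tag{3}$$

for smooth $\phi$. Eq. 3 also holds for $\phi\circ A_o$ with $\phi$ smooth on $\mathbb S^{d_o-1}$. This function is bounded and has an integrable gradient, and cutting off $\{|A_ou|<\varepsilon\}$ produces a boundary term of order $\varepsilon^{d_o-1}$.

Let $\mathbb L=\bigoplus_oL^2(\mathbb S^{d_o-1})$, with inner product $\sum_o\nu_o\langle\phi_o,\phi_o'\rangle$, and define

$$J_w\vartheta=\big(\Pi_o(s_H+b_{w,\delta})\big)_o\in\mathbb L.$$

This linear map is injective, even after projection onto polynomials of degree at most 2. Indeed, pairing the complete component with $\delta^{\mathsf T}u$ gives $\langle w,|\delta|^2-(\delta^{\mathsf T}u)^2\rangle$, which is positive unless $\delta=0$. If $\delta=0$, that component is $s_H$.

Our target is $\operatorname{tr}(C\Omega)$, where $C$ is symmetric and not a multiple of $\Omega^{-1}$. Its derivative $c(H)=\operatorname{tr}(C\Omega^{1/2}H\Omega^{1/2})$ is then nonzero. Let $\mathcal W$ be the set of smooth positive functions on $\mathbb S^{d-1}$, and put

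$$v_0=\sup_{H\ne0}\frac{c(H)^2}{\sum_o\nu_o\|\Pi_os_H\|^2},\qquad v_w=\sup_{\vartheta\ne0}\frac{c(H)^2}{\|J_w\vartheta\|^2},\qquad v_*=\sup_{w\in\mathcal W}v_w.$$

The denominator of $v_0$ is the Fisher information of Frahm and Jaekel (2009, Section 3.2.3). Thus $v_0$ is the asymptotic variance of their estimator for known $\mu$. By approximation in $C^1$, we have $v_w\le v_*$ for every nonnegative $C^1$ function $w\not\equiv0$.

## 3. The Minimax Variance

A *path* is a family $P_\tau\in\mathcal D$ which is differentiable in quadratic mean at $\tau=0$ and whose location and shape $\Omega_\tau$ are differentiable there. An estimator is *regular* if, for every $P_0\in\mathcal D$, the sequence $\sqrt n(\widehat\Omega-\Omega_{h/\sqrt n})$ has a limit law under $P_{h/\sqrt n}$ which depends neither on $h$ nor on the path. We write $\operatorname{AV}(\widehat\Omega;P)$ for the second moment of the limit law of $\sqrt n\operatorname{tr}\{C(\widehat\Omega-\Omega)\}$ under $P$.

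### 3.1. The Lower Bound

Every $w\in\mathcal W$ occurs in $\mathcal D(\Omega)$. To see this, let $\eta$ be independent of $U$ with a smooth, compactly supported density. For $N>0$ put

$$Z=\frac{e^{N\eta}\,\mathbb E(e^{-N\eta})}{w(U)}\,U,\qquad X=\Omega^{1/2}Z.\tag{4}$$

The density $f_0$ of $Z$ is smooth with compact support in $\mathbb R^d\setminus\{0\}$. The density $q_\tau(u)$ of $\operatorname{sgn}(Z-\tau\delta)$ is a constant times $\int_0^\infty f_0(\tau\delta+ru)r^{d-1}dr$. It is smooth in $(\tau,u)$, and $q_0=1$. Differentiating $\mathbb E\phi(Z-\tau\delta)$ for smooth $\phi$ and using Eq. 3 gives

$$\partial q_\tau/\partial\tau\,\big|_{\tau=0}=-b_{w,\delta}.\tag{5}$$

**Theorem 1.** *In the model of Section 2.2, every regular estimator satisfies*

$$\sup_{P\in\mathcal D(\Omega)}\operatorname{AV}(\widehat\Omega;P)\ge v_*.$$

*For an arbitrary estimator and every $\varepsilon>0$,*

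$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal D,\ |\Omega(P)-\Omega|<\varepsilon}n\,\mathbb E_P\big[\operatorname{tr}\{C(\widehat\Omega-\Omega(P))\}^2\big]\ge v_*.$$

*Proof.* Fix $w\in\mathcal W$ and $\vartheta=(\delta,H)\neq0$. Let $\psi_\tau(u)=(u^{\mathsf T}e^{-\tau H}u)^{-d/2}$ be the density of $\operatorname{sgn}(e^{\tau H/2}U)$. For small $|\tau|$ define

$$f_\tau(z)=f_0(z)\,\frac{\psi_\tau}{q_\tau}\big(\operatorname{sgn}(z-\tau\delta)\big).$$

This is a probability density under which $\operatorname{sgn}(Z-\tau\delta)$ has density exactly $\psi_\tau$. Hence $X=\Omega^{1/2}Z$ has elliptical directions with parameter $\tau\vartheta$. Its density is smooth and compactly supported away from the center, and $\mathbb E|A_oU|^{-3/2}<\infty$ because $d_o\ge2$. So we have a path in $\mathcal D$. By Eq. 5 its score is $g(U)$, where $g=s_H+b_{w,\delta}$.

The observed data have score $\mathbb E\{g(U)\mid O,X_O\}$ (van der Vaart, 1998, Section 25.5), and thus information

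$$I_N=\sum_o\nu_o\,\mathbb E\big[\mathbb E\{g(U)\mid X_o\}^2\big].$$

Observing $X_o$ is equivalent to observing $(U_o,N\eta+\ell(U))$, where $\ell(u)=\log\{|A_ou|/w(u)\}$. As $N\to\infty$, the total variation distance between the laws of $(U,N\eta+\ell(U))$ and $(U,N\eta)$ tends to zero. For any statistic $Y$,

$$\mathbb E\{\mathbb E(g\mid Y)^2\}=\sup_{|k|\le\sup|g|}\mathbb E\{2g\,k(Y)-k(Y)^2\},$$

and this is uniformly continuous in total variation. Consequently $I_N\to\|J_w\vartheta\|^2$.

The convolution theorem and the local asymptotic minimax theorem (van der Vaart, 1998, Theorems 8.8 and 8.11) bound the two risks from below by $c(H)^2/I_N$. Let $N\to\infty$ and take the supremum over $w$ and $\vartheta$. ∎

### 3.2. The Minimum-Distance Approach

Let $Y_{o1},Y_{o2},\dots$ be an orthonormal basis of the mean-zero polynomials of degree at most $L$ on $\mathbb S^{d_o-1}$. With $n_o$ the number of observations having pattern $o$, put

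$$Q_n(m,\Sigma)=\sum_{o:\,n_o>0}\frac1{n\,n_o}\sum_j\Big[\sum_{t:\,O_t=o}Y_{oj}\big\{\Sigma_o^{-1/2}(X_{ot}-m_o)\big\}\Big]^2.$$

Take $L=2+\lfloor\log n\rfloor$. Let $(\hat\mu_*,\widehat\Omega_*)$ be an estimator which minimizes $Q_n$, up to $n^{-2}$, over all locations and shape matrices. It requires no estimate of $w$. For complete data and $L=2$, the zeros of $Q_n$ are Tyler's joint M-estimates.

Let $P_L$ be the orthogonal projection of $\mathbb L$ onto the space $\mathbb L_L$ spanned by the $Y_{oj}$. Define $M_n(\vartheta)\in\mathbb L_L$ by

$$\langle M_n(\vartheta),\phi\rangle=\frac1n\sum_o\sum_{t:\,O_t=o}\phi_o\big\{\Sigma_o^{-1/2}(X_{ot}-m_o)\big\},\qquad\phi\in\mathbb L_L.$$

Since $n_o/n=\nu_o+O_P(n^{-1/2})$, we have $Q_n=\{1+O_P(n^{-1/2})\}\|M_n\|^2$ uniformly in the parameter.

**Lemma 2.** *Let $P\in\mathcal D$. There are a constant $k$ and random variables $\Gamma_{n,L}$ with $\mathbb E\Gamma_{n,L}=O(L^k)$, uniformly in $n$, such that for all $|\vartheta|\le1$,*

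$$\|M_n(\vartheta)-M_n(0)+P_LJ_w\vartheta\|\le\Gamma_{n,L}\big(|\vartheta|^{3/2}+n^{-1/3}|\vartheta|\big).$$

*Proof.* Below, $K$ denotes bounds which are polynomial in $L$. There are at most $K$ basis functions, so it suffices to treat one, say $Y=Y_{oj}$. By the addition formula for spherical harmonics and Bernstein's inequality, $Y$ and its first two derivatives are bounded by $K$ on the sphere. With $r=|e|/|y|$ this yields

$$|Y(y+e)-Y(y)-\partial_eY(y)|\le K\min(r,r^2)\le Kr^{3/2}.$$

Put $y=\mathcal RA_oU$. The argument of $Y$ in $M_n(\vartheta)$ is $y(\vartheta)=B(H)(y-A_o\delta)$, where $B(H)=\Sigma_o^{-1/2}\Omega_o^{1/2}$ is smooth and $B(0)=I$. Hence

$$|Y\{y(\vartheta)\}-Y(y)-D\vartheta|\le K|\vartheta|^{3/2}(1+|y|^{-1})^{3/2},$$

where the derivative $D$ satisfies $|D|\le K(1+|y|^{-1})$. The bound on the remainder is integrable. By the inequality of von Bahr and Esseen (1965), the sample mean of $D1_{\{O=o\}}$ is within $Kn^{-1/3}$ of its expectation in $L^{3/2}$.

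It remains to find $\mathbb ED\vartheta$. By Eq. 3 the contribution of $\delta$ is

$$-\langle w,\partial_\delta(Y\circ A_o)\rangle=-\langle Y,\Pi_ob_{w,\delta}\rangle.$$

Correctly standardized signs are uniform, so $\mathbb E[Y\{B(H)A_oU\}(U^{\mathsf T}e^{-H}U)^{-d/2}]=0$ for all $H$. Differentiating shows that the contribution of $H$ is $-\langle Y,\Pi_os_H\rangle$. ∎

**Theorem 2.** *In the model of Section 2.2, $\widehat\Omega_*$ is regular and asymptotically normal, and $\operatorname{AV}(\widehat\Omega_*;P)=v_w$ for every $P\in\mathcal D$. Consequently*

$$\min_{\widehat\Omega\ \rm regular}\ \sup_{P\in\mathcal D(\Omega)}\operatorname{AV}(\widehat\Omega;P)=v_*,$$

*and $\widehat\Omega_*$ attains the minimum for all $\Omega$ and $C$ simultaneously. If $w$ is even, in particular under elliptical symmetry, then $v_w=v_0$.*

*Proof.* Write $J=J_w$, let $\hat\vartheta$ be the coordinates of the estimator, and let $\tilde O$ mean $O_P$ up to powers of $\log n$. Since $\mathbb E\|M_n(0)\|^2=\dim\mathbb L_L/n$, we have $\|M_n(\hat\vartheta)\|=\tilde O(n^{-1/2})$.

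In particular, the first two sample moments of the fitted complete-case signs tend to $0$ and $I/d$. The functions $\operatorname{sgn}(BZ-a)$ are bounded and a.s. continuous at each point of the compact set $|B|+|a|=1$. So the uniform law of large numbers applies to these moments (Newey and McFadden, 1994, Lemma 2.4), and Lemma 1 gives $\hat\vartheta\to0$ in probability.

By injectivity, $\|P_LJ\vartheta\|\ge\|P_2J\vartheta\|\ge c_0|\vartheta|$ for some $c_0>0$. Lemma 2 for degree 2 gives $c_0|\hat\vartheta|\le\tilde O(n^{-1/2})+o_P(|\hat\vartheta|)$. Thus $\hat\vartheta=\tilde O(n^{-1/2})$.

The minimizer $\tilde\vartheta$ of $\|M_n(0)-P_LJ\vartheta\|$ has the same order. At both points, Lemma 2 yields

$$Q_n=\|M_n(0)-P_LJ\vartheta\|^2+\tilde O(n^{-5/4}).$$

By Pythagoras' theorem $\|P_LJ(\hat\vartheta-\tilde\vartheta)\|^2=\tilde O(n^{-5/4})$, and so $\hat\vartheta-\tilde\vartheta=o_P(n^{-1/2})$.

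Choose a basis of the parameter space. Let $j_o$ be the vector of functions with $(J\vartheta)_o=j_o^{\mathsf T}\vartheta$, and put $G=J^*J$. We have $\tilde\vartheta=(J^*P_LJ)^{-1}J^*M_n(0)$. Polynomials are dense, so $P_LJ\to J$, and Chebyshev's inequality gives

$$\sqrt n\,\hat\vartheta=G^{-1}\frac1{\sqrt n}\sum_{t=1}^nj_{O_t}(U_{O_t,t})+o_P(1)\xrightarrow{\rm d}\mathcal N(0,G^{-1}).$$

The limit variance of $\sqrt n\,c(\hat H)$ is $\sup_\vartheta c(H)^2/\vartheta^{\mathsf T}G\vartheta=v_w$.

For regularity, take a path with score $g(X)$ and parameter $\vartheta_\tau=\tau\dot\vartheta+o(\tau)$. For a mean-zero polynomial $Y$, the expansion in the proof of Lemma 2 and the boundedness of $Y$ give

$$0=\mathbb E_\tau Y\{y(\vartheta_\tau)\}=-\tau\langle Y,(J\dot\vartheta)_o\rangle+\tau\,\mathbb E_0\{Y(U_o)g(X)\}+o(\tau).$$

By density, $\mathbb E_0\{G^{-1}j_O(U_O)g(X)\}=\dot\vartheta$. Le Cam's third lemma now implies regularity. The minimax statement follows from Theorem 1 and $v_w\le v_*$.

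Finally, if $w$ is even, then $b_{w,\delta}$ is odd. Since $s_H$ is even and $\Pi_o$ preserves parity, the two parts of $J\vartheta$ are orthogonal. Hence $v_w=v_0$. ∎

### 3.3. Tyler's M-Estimators

Put $V_t=\operatorname{sgn}\{\Sigma_o^{-1/2}(X_{ot}-m_o)\}$ with $o=O_t$, and let $[\cdot]$ fill the missing positions with zeros. Equations 12 and 13 of Frahm and Jaekel (2009) read

$$\frac1n\sum_{t=1}^n[V_t]=0,\qquad\frac1n\sum_{t=1}^n\big[\Sigma_o^{-1/2}(d_oV_tV_t^{\mathsf T}-I)\Sigma_o^{-1/2}\big]=0.\tag{6}$$

For complete data they define the joint estimator of Tyler (1987) and Hettmansperger and Randles (2002).

**Theorem 3.** *Fix $d$, $\Omega$, $C$ and the pattern probabilities as in Section 2.2. For every $M<\infty$ there is a $P\in\mathcal D(\Omega)$, with a smooth density and $\mathcal R$ bounded away from $0$ and $\infty$, at which every consistent estimator solving (6) up to $o_P(n^{-1/2})$ is asymptotically normal with $\operatorname{AV}>M$.*

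*Proof.* Choose the traceless symmetric matrix $K$ with $c(H)=\sum_o\nu_o\langle\Pi_os_K,\Pi_os_H\rangle$ for all $H$. It attains the supremum in $v_0$. Define

$$\Phi(u)=\sum_o\nu_o[\operatorname{sgn}(A_ou)],\qquad\Psi(u)=\sum_o\nu_o(\Pi_os_K)(A_ou).$$

Then $\Phi$ is odd and $\Psi$ is even. Define a matrix $N_w$ and a vector $\beta_w$ by $N_w\delta=\langle w,\partial_\delta\Phi\rangle$ and $\beta_w^{\mathsf T}\delta=\langle w,\partial_\delta\Psi\rangle$.

Suppose that $N_w$ is invertible. Pair the second equation in (6) with the matrices $\frac12\Omega^{1/2}H'\Omega^{1/2}$, where $H'$ is symmetric and traceless. All equations then have the form $\langle M_n(\vartheta),\phi(\vartheta)\rangle=0$, with $\phi(\vartheta)\in\mathbb L_2$ smooth in $\vartheta$. By Eq. 2, the shape equations have $\phi(0)=(\Pi_os_{H'})_o$. Lemma 2 gives

$$\langle M_n(0)-J_w\hat\vartheta,\phi(0)\rangle=o_P(n^{-1/2}+|\hat\vartheta|).$$

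By parity this linear system is block triangular, and its diagonal blocks are nonsingular. Solving it yields

$$c(\hat H)=\frac1n\sum_{t=1}^n\Big\{(\Pi_{O_t}s_K)(U_{O_t,t})-\beta_w^{\mathsf T}N_w^{-1}[U_{O_t,t}]\Big\}+o_P(n^{-1/2}).$$

The two terms are uncorrelated, and the covariance matrix of $[U_O]$ is at least $\nu_{\rm c}I/d$. Therefore, for every $\delta\ne0$,

$$\operatorname{AV}\ge v_0+\frac{\nu_{\rm c}}d\,\frac{(\beta_w^{\mathsf T}\delta)^2}{|N_w\delta|^2}.\tag{7}$$

The function $\Psi$ is not constant, because $\langle\Psi,s_K\rangle>0$. It is smooth on the connected set where all $A_ou\ne0$. Choose a unit vector $\delta$ in this set with $e:=\nabla\Psi(\delta)\ne0$, and put $u_\pm=\operatorname{sgn}(\pm\delta-\varepsilon e)$. For $\phi=\Phi$ or $\Psi$, Euler's identity $x^{\mathsf T}\nabla\phi(x)=0$ gives

$$\frac{\partial_\delta\phi(u_+)+\partial_\delta\phi(u_-)}\varepsilon=\partial_e\phi(u_+)-\partial_e\phi(u_-)\longrightarrow\partial_e\phi(\delta)-\partial_e\phi(-\delta)$$

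as $\varepsilon\to0$. The limit is $0$ for $\Phi$ and $2|e|^2$ for $\Psi$.

Let $w$ consist of narrow smooth bumps of mass $1/\varepsilon$ at $u_+$ and $u_-$, plus a small constant $\gamma>0$. Then $N_w\delta$ is arbitrarily close to $0$, while $\beta_w^{\mathsf T}\delta$ is arbitrarily close to $2|e|^2$.

For the constant function 1, Eq. 3 gives $N_1=\big(\sum_ok_o[\Omega_o^{-1/2}]\big)\Omega^{1/2}$ with constants $k_o>0$. This matrix is invertible, so $N_w$ is invertible for all but finitely many $\gamma$. Now apply (7) to the distribution (4). ∎

## 4. The Price of Estimating the Location Vector

### 4.1. The Complete-Data Case

Let $T$ be one coordinate of $U$. The function $t\mapsto\mathbb E\{(T^2-t^2)1_{\{T\le t\}}\}$ decreases strictly on $[0,1]$ and changes sign. Let $t_d$ be its root, and put

$$\kappa_d=\frac{\operatorname{Var}(T^2)}{\operatorname{Var}\{\max(T,t_d)^2\}}.$$

**Theorem 4.** *Suppose that the data are complete. If $C=aa^{\mathsf T}$ with $a\neq0$, or if $d=2$, then $v_*\ge\kappa_dv_0$. Moreover $\kappa_2=\kappa$, $\kappa_3=128/47$, and $\kappa_d>2$ for all $d$.*

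*Proof.* In both cases $c(H)$ is a multiple of $\delta^{\mathsf T}H\delta$ for some unit vector $\delta$. Since $\|s_H\|^2$ is proportional to $\operatorname{tr}H^2$, the supremum in $v_0$ is attained at $H=\frac2d(\delta\delta^{\mathsf T}-I/d)$. Its score is $p(t)=t^2-1/d$, where $t=\delta^{\mathsf T}u$. Take

$$w(t)=(1-t^2)^{-(d-1)/2}\int_{-1}^t(s^2-t_d^2)\,1_{\{s\le t_d\}}\,(1-s^2)^{(d-3)/2}\,ds.$$

The integral increases up to $-t_d$, decreases to zero at $t_d$, and then stays zero. Thus $w\ge0$. It is $C^1$ at $t_d$, and the substitution $s=-1+(1+t)x$ shows that it is smooth at $-1$. We obtain

$$b_{w,\delta}=(d-1)tw-(1-t^2)w'=-(t^2-t_d^2)1_{\{t\le t_d\}}.$$

Hence $s_H+b_{w,\delta}=g:=\max(t,t_d)^2-1/d$, and $v_*\ge v_w\ge\kappa_dv_0$.

The function $g$ is constant on $\{t\le t_d\}$. Both $p-g$ and $p1_{\{t\le0\}}$ are supported there and have mean zero. So

$$\|g\|^2=\langle g,p\rangle=\langle g,p1_{\{t>0\}}\rangle<\|g\|\,\|p\|/\sqrt2,$$

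which proves $\kappa_d>2$. For $d=3$, $T$ is uniform, $t_3=1/2$, and the two variances are $4/45$ and $47/1440$.

For $d=2$ write $t=\sin(x/2)$ with $x$ uniform on $[-\pi,\pi]$, so that $2p=-\cos x$. The threshold $x_1$ solves $(x_1+\pi)\cos x_1=\sin x_1$, whence $x_1=x_0-\pi$. Integration gives

$$D:=\int_{-\pi}^{x_1}(\cos x_1-\cos x)^2dx=\tfrac12x_0\sin^2x_0.\tag{8}$$

Thus $1/\kappa_2=1-\|p-g\|^2/\|p\|^2=1-D/\pi=1/\kappa$. ∎

### 4.2. The Incomplete-Data Case

Call a bounded measurable function $\phi$ on a sphere *$\delta$-increasing* if $\tau\mapsto\phi(x+\tau\delta)$ is nondecreasing for almost every $x$. Then $\mathbb E\phi(Z-\tau\delta)$ is nonincreasing in $\tau$, so Eq. 5 implies

$$\langle\phi,b_{w,\delta}\rangle\ge0,\qquad w\in\mathcal W.\tag{9}$$

A location error therefore cannot cancel the increasing part of a shape score. The next lemma shows that this part is never small.

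**Lemma 3.** *Let $r\ge2$, $\delta\in\mathbb R^r$, and let $s$ be a quadratic form with mean zero on $\mathbb S^{r-1}$. There is a $\delta$-increasing $\phi$ with $2\langle s,\phi\rangle-\|\phi\|^2\ge\|s\|^2/\kappa$.*

*Proof.* If $\delta=0$, take $\phi=s$. Otherwise let $|\delta|=1$ and write $u=t\delta+\sqrt{1-t^2}\,e$ with $e\perp\delta$. Under the uniform distribution $t$ and $e$ are independent. Moving along $\delta$ fixes $e$ and increases $t$. We have

$$s=\alpha(e)p(t)+\beta(e)q(t)+\gamma(e),\qquad p=t^2-1/r,\quad q=t\sqrt{1-t^2},$$

where $\alpha,\gamma$ are even and $\beta$ is odd. The functions $1,p,q$ are orthogonal.

Put $f_\pm=\alpha p\pm\beta q$. Pairing $e$ with $-e$, it suffices to find centered nondecreasing functions $h_\pm(t)$ with

$$\sum_\pm\big(2\langle f_\pm,h_\pm\rangle-\|h_\pm\|^2\big)\ge\frac2\kappa\|f_+\|^2.\tag{10}$$

We then set $\phi=h_\pm+\gamma(e)$ on the meridians through $\pm e$. The choices below are bounded and measurable in $e$. The map $h(t)\mapsto-h(-t)$ preserves monotonicity, changes the sign of $p$, and fixes $q$. So we may assume $\alpha,\beta\ge0$. By homogeneity we may also rescale $f_\pm$.

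*The case $r=2$.* With $t=\sin(x/2)$, the functions $f_\pm$ are proportional to $-\cos(x\pm\lambda)$ for some $\lambda\in[0,\pi/2]$. After translation, we consider $f=-\cos$ on the intervals $I_\pm=[-\pi\pm\lambda,\pi\pm\lambda]$. Put

$$h(x)=-\cos\big(\min\{\max(x,x_1),\pi\}\big),$$

and let $h_\pm$ be $h$ centered on $I_\pm$. The left side of (10), multiplied by $2\pi$, equals

$$2\pi-\sum_\pm\int_{I_\pm}(f-h)^2+\frac1{2\pi}\sum_\pm\Big(\int_{I_\pm}(f-h)\Big)^2.$$

Recall that $x_1<\pi/2$ and $\int_{-\pi}^{x_1}(\cos x_1-\cos x)\,dx=0$. The symmetry of the cosine about $-\pi$ and Eq. 8 give

$$\sum_\pm\int_{I_\pm}(f-h)^2=2D+\int_0^\lambda(1-\cos x)^2dx\le2D+\frac{\lambda^5}{20},$$

$$\int_{I_+}(f-h)=-(1+\cos x_1)\lambda.$$

As $\cos x_1>0.2$, we have $(1+\cos x_1)^2/(2\pi)>0.22>\lambda^3/20$. Hence the left side of (10) is at least $1-D/\pi=1/\kappa$. This proves (10), since $\|f_+\|^2=1/2$.

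*The case $r\ge3$.* Let $\sigma_j$ and $\rho_j$ be the correlations of $\max(t,0)^j$ with $p$ and $q$, respectively. They are positive. Put $z=r(\mathbb E|t|)^2$, where $\mathbb E|t|=\Gamma(r/2)/\{\sqrt\pi\,\Gamma((r+1)/2)\}$. Beta integrals give

$$\sigma_1^2=\frac{z(r-1)(r+2)}{2(2-z)(r+1)^2},\quad\rho_1^2=\frac{\pi^2z}2\sigma_1^2,\qquad\sigma_2^2=\frac{2(r-1)}{5r-2},\quad\rho_2^2=2z\sigma_2^2.$$

The inequality $\Gamma(x+1)/\Gamma(x+\frac12)>\sqrt{x+1/4}$ for $x>0$ (Watson, 1959) shows that $z>\frac2\pi(1+\frac1{2r})$. For $r\ge4$ it follows that

$$\sigma_1^2\ge\frac{0.72}{2(\pi-1)}>0.168,\qquad\rho_1^2\ge\frac{1-2/\{r(r+1)\}}{2-2/\pi}>0.66,\qquad\rho_2^2\ge\sigma_2^2\ge\frac13.$$

For $r=3$, $t$ is uniform and

$$\sigma_1^2=\frac3{16},\qquad\rho_1^2=\frac{9\pi^2}{128},\qquad\sigma_3^2=\frac7{20},\qquad\rho_3^2=\frac{21\pi^2}{640}.$$

Take $j=3$ if $r=3$ and $j=2$ otherwise. In all cases

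$$\sigma_1>0.409,\qquad\rho_1>0.81,\qquad\sigma_j^2\ge1/3,\qquad\rho_j^2>0.32.$$

Normalize $f_\pm=a\,p/\|p\|\pm b\,q/\|q\|$ with $a^2+b^2=1$. If a nondecreasing function has correlation $\varrho\ge0$ with $f_\pm$, a suitable multiple of its centered version contributes $\varrho^2$ to (10).

If $a\sigma_j\ge b\rho_j$, use $\max(t,0)^j$ for both signs. The sum is

$$(a\sigma_j+b\rho_j)^2+(a\sigma_j-b\rho_j)^2=2(a^2\sigma_j^2+b^2\rho_j^2)>0.64.$$

Otherwise $b^2>\sigma_j^2/(\sigma_j^2+\rho_j^2)\ge1/3$, by Bessel's inequality. Use $\max(t,0)$ for $f_+$ and take $h_-=0$. On the arc $b^2\ge1/3$, the function $0.409a+0.81b$ is smallest at an endpoint, and it exceeds $0.8$ at both. Again the sum exceeds $0.64$. Since $2/\kappa<0.638$, (10) follows. ∎

**Theorem 5.** *For all $d$, $\Omega$, $C$ and pattern probabilities as in Section 2.2,*

$$v_0<v_*\le\kappa\,v_0.$$

*For $d=2$, where the data are necessarily complete, $v_*=\kappa\,v_0$.*

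*Proof.* Fix $w\in\mathcal W$ and $\vartheta=(\delta,H)$. Apply Lemma 3 to $\Pi_os_H$ and the vector $A_o\delta$, obtaining $\phi_o$. The function $\phi_o\circ A_o$ is $\delta$-increasing. By (9),

$$\|\Pi_o(s_H+b_{w,\delta})\|^2\ge2\langle\Pi_o(s_H+b_{w,\delta}),\phi_o\rangle-\|\phi_o\|^2\ge\|\Pi_os_H\|^2/\kappa.$$

Summing with weights $\nu_o$ gives $v_w\le\kappa v_0$. Equality $v_*=\kappa v_0$ for $d=2$ follows from Theorem 4.

For the strict inequality, take $K$, $w$ and $\delta$ from the proof of Theorem 3, with $\beta_w^{\mathsf T}\delta>0$. Then

$$\|J_w(-\varepsilon\delta,K)\|^2=\|J_w(0,K)\|^2-2\varepsilon\,\beta_w^{\mathsf T}\delta+O(\varepsilon^2).$$

Since $K$ attains $v_0$, a small $\varepsilon>0$ gives $v_w>v_0$. ∎

### 4.3. Arbitrary Radial Parts

As in Tyler's criterion, Theorem 2 takes the limit in $n$ before the supremum over distributions. The rate $n^{-1/2}$ can also be reached uniformly, by a different estimator, for arbitrary and even serially dependent positive radii. The construction uses counts in the spirit of depth-based scatter estimation (Chen et al., 2018; Paindaveine and Van Bever, 2019).

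**Proposition 1.** *Let $X_t=\mu+\mathcal R_t\Omega^{1/2}U_t$, $t=1,\dots,n$, be completely observed. Suppose that the $U_t$ are independent and uniform, and that the $\mathcal R_t>0$ are arbitrary. There is an estimator $\widehat\Omega$, not using $\mu$, such that the extreme eigenvalues of $\Omega^{-1}\widehat\Omega$ satisfy*

$$\mathbb E\,\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}\le c_1\sqrt{d/n}$$

*with an absolute constant $c_1$.*

*Proof.* Let $F_m(a,b)$ be the fraction of the data with $a^{\mathsf T}(X_t-m)>0$ and $b^{\mathsf T}(X_t-m)>0$. Let $\angle_\Sigma(a,b)$ be the angle with respect to the inner product $a^{\mathsf T}\Sigma b$. Choose $(\hat\mu,\widehat\Omega)$ to minimize, up to $1/n$,

$$\Delta(m,\Sigma)=\sup_{a,b\ne0}\Big|F_m(a,b)-\frac{\pi-\angle_\Sigma(a,b)}{2\pi}\Big|.$$

The variable $\Delta_0=\Delta(\mu,\Omega)$ depends only on the $U_t$. It is their uniform empirical deviation over a class of VC dimension $O(d)$, so $\mathbb E\Delta_0=O(\sqrt{d/n})$.

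Suppose that $a$ and $b$ have nonnegative inner products with $\hat\mu-\mu$. Then $F_{\hat\mu}(a,b)\le F_\mu(a,b)$, and the reverse inequality holds for $(-a,-b)$. Therefore

$$|\angle_{\widehat\Omega}(a,b)-\angle_\Omega(a,b)|\le2\pi(2\Delta_0+1/n).$$

Since $\angle(a,-b)=\pi-\angle(a,b)$, this holds for all $a,b$. Finally, let $a$ and $b$ be the sum and difference of two $\Omega$-orthonormal eigenvectors of $\Omega^{-1}\widehat\Omega$ for $\lambda_{\max}$ and $\lambda_{\min}$. Then $\angle_\Omega(a,b)=\pi/2$, and $\cos\angle_{\widehat\Omega}(a,b)$ is the ratio in the assertion. ∎

## 5. Conclusion

In the model of Section 2.2, Tyler's M-estimator and its incomplete-data version cease to be 'most robust' once the location is estimated jointly: their maximum asymptotic variance is infinite. Adding the higher spherical harmonics of the signs gives a minimax estimator, which loses nothing asymptotically against them under elliptical symmetry. The unavoidable variance inflation is always greater than 1 and never greater than $3.1387\ldots$, and the latter constant is sharp.

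For $d\ge3$ the minimax variance is given by a variational formula, which we have bounded but not evaluated in closed form. We do not know whether $\kappa_d$ is the exact worst-case factor for complete data. Observations with a single component were excluded because they can carry information about the location. Whether $v_*$ can be attained uniformly over $\mathcal D$ also remains open.
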